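# Signed Particles Beat the Tree Size: The Minimax Complexity of Monte-Carlo Planning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte-Carlo Tree Search (MCTS) in stochastic environments where every simulation starts at the root. With $K$ actions, at most $B$ outcomes per action and horizon $H$, the search tree has up to $K(BK)^{H-1}$ final actions, and the known worst-case guarantees are at least linear in this number. Distributional planning rests on the hope that keeping more than a mean value at each node pays off when the environment is highly stochastic. We prove that it does, and we determine by how much. Our algorithm, Signed-Particle Tree Search (SPTS), refines only a small random fraction of the actions at each state and extrapolates the best value from the resulting particles. For $K\ge(\ln B)^3$, it estimates the root value, selects a root action and learns a whole policy to accuracy $\varepsilon$ from
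$$\frac{K}{\varepsilon^2}\left(\frac{BK}{\ln B}\right)^{H-1}$$
trajectories, up to an absolute constant per level. A logarithmic factor is thus saved at every level. A matching lower bound holds for all adaptive planners at small $\varepsilon$. For larger $B$ the saving saturates: the action factor per level falls to $\sqrt K$, within a factor $\sqrt{\ln K}$, and no further.

## 1 Introduction

MCTS chooses an action by simulating trajectories from the current state. In a deterministic environment its worst-case cost is the size of the tree, since a reward can be hidden behind any of the $K^H$ action sequences (3; 14). In a stochastic environment the tree also branches on outcomes, and the planner cannot choose which outcome it sees. It is natural to expect that the cost is again the size of the tree, now with branching factor $BK$.

The paper (1) argues that scalar backups are poorly suited to such environments, and stores categorical or particle distributions at Q-nodes. This raises a basic question. Can a distributional backup lower the worst-case cost of planning, with a gain that grows as the environment becomes more stochastic? We show that it can. The effective branching factor is of order $BK/\ln B$.

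**Related work** UCT (15) backs up averages. Maximum and power mean backups (4; 5) trade underestimation against overestimation. CATS and PATS (1) add Dirichlet Thompson sampling over distributional Q-nodes, an approach since extended to risk-sensitive objectives (25). The paper (1) states a problem-dependent $O(n^{-1})$ bound on the bias at the root. We do not use that bound, and study worst-case error instead.

Among planners that sample trajectories, BRUE (8) and MDP-GapE (13) have worst-case bounds with branching factor $BK$. Tabular bounds such as (6) are at least linear in the number of state-action pairs, which here is the tree size. A simulator that can be restarted at any state is a stronger oracle (11; 14; 23; 27). It allows outcomes to be subsampled, which removes the dependence on $B$ (14). Our lower bound shows that this is impossible with trajectories. We know of no earlier worst-case bound for trajectories with a branching factor of smaller order than $BK$.

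Our estimator draws on the estimation of unseen species (10; 20), of distribution properties (12; 26) and of populations of parameters (24). In (12; 20; 26), extrapolation or moment matching saves one logarithmic factor. In linear contextual bandits, the optimal value can be estimated before a good policy can be learned (16). The square-root threshold is that of approximate inclusion-exclusion (18) and of the approximate degree of OR (19). We also use knockout tournaments with increasing precision (7) and multilevel differences (9). The lower bound uses a dual witness for OR in the style of (21), its reading as bounded indistinguishability (2), and couplings of interactive systems (17).

The new point is that the saving compounds. We save by leaving entire subtrees unrefined, and each subtree that is refined can do the same.

**Outline and contribution** We make three contributions.

(i) In Section 3, we introduce a backup that gives signed weights to ranked particles. It has small bias and large variance, and the next chance node averages the variance away.

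(ii) In Section 4, Theorem 2, we bound the error of the resulting planner for arbitrary unknown transition probabilities, without gap or smoothness assumptions.

(iii) In Theorem 3, we prove a lower bound for all planners. Corollary 1 combines the two bounds into the minimax complexity.

## 2 Setting

We consider a Markov decision process (MDP) with initial state $s_0$, horizon $H$, discount $\gamma\in(0,1]$ and $K\ge2$ actions. Rewards lie in $[0,1]$. Each state-action pair has at most $B\ge2$ possible successors. The reward and transition laws are unknown. Returns are at most $R=\sum_{i<H}\gamma^i$.

We identify a state with the path leading to it. Its *height* $h$ is the number of remaining steps. We write $V^\star$ and $Q^\star$ for the optimal values, and $\|X\|_2=(\mathbb E X^2)^{1/2}$.

**Monte-Carlo tree search** A planner knows $K,B,H,\gamma$ and samples $n$ trajectories from $s_0$. Each action may depend on everything observed so far and on internal randomness.

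**Simple regret and related losses** The planner outputs a value $\widehat V$, an action $\widehat a$ or a policy $\widehat\pi$ on the tree. The three losses are
$$|\widehat V-V^\star(s_0)|,\qquad V^\star(s_0)-Q^\star(s_0,\widehat a),\qquad V^\star(s_0)-V^{\widehat\pi}(s_0).$$
For each loss, $n^\star(\varepsilon)$ is the least $n$ at which some planner has expected loss at most $\varepsilon$ on every such MDP.

**Effective branching factors** Define
$$b=B\max\Big\{\frac K{\ln B},\sqrt K\Big\},\qquad \bar b=B\max\Big\{\frac K{\ln B},\sqrt{K\ln K}\Big\}.$$
Both are of order $BK/\ln B$ when $K\ge(\ln B)^3$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Signed Particles in Tree Search

SPTS consists of two mutually recursive routines, EstimateQ and EstimateV. A call has a budget of visits and is suspended between visits. Separate calls use separate data.

### 3.1 Particles

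Let $g$ be the smallest power of two with $g\ge\max\{4,\log_2K\}$. Divide the actions into $N=\lceil K/g\rceil$ groups of size $g$, repeating an action to fill the last group. Then $gN\le3K$. Set
$$d=\max\Big\{1,\Big\lfloor\min\big\{\tfrac17\ln B,\sqrt N\big\}\Big\rfloor\Big\},\qquad A_h=4R^2\Big(1+C_0\gamma^2\frac{BK}d\Big)^{h-1},$$
where $C_0$ is an absolute constant fixed in Appendix E. Note that $BK/d\le C\bar b$.

At a state $s$ of height $h$, a *$\sigma$-query* of action $a$ is a call EstimateQ$(s,a,A_h/\sigma^2)$. We will show that its root mean square error is at most $\sigma$.

A *$\sigma$-tournament* runs on a list of actions whose length is a power of two. In round $i=0,1,\dots$, each survivor receives one $(3/4)^i\sigma$-query. The survivors are paired, and the larger reply in each pair advances.

The *$\sigma$-particle* of a group is the median of $g$ fresh $\sigma$-queries of the winner of its $\sigma$-tournament.

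### 3.2 Value Backup

The largest of $t$ independent particles lies near the upper $1/t$ quantile. We reach the upper $1/(dt)$ quantile by giving some particles negative weights.

For $t\ge4d$, put $\nu=t-2d+1$ and
$$J_k(p)=\sum_{i=0}^k(-1)^i\binom ki\binom{k+\nu}i p^i(1-p)^{k-i},\qquad P=\sum_{k=0}^{d-1}(d-k)(2k+\nu+1)J_k. \tag{1}$$
Let $\kappa_t$ be the probability density on $[0,1]$ proportional to $P(p)^2(1-p)^\nu$. Since $\deg P\le d-1$, we can write
$$\kappa_t=\sum_{r=1}^{2d-1}w_r\beta_{r,t},$$
where $\beta_{r,t}$ is the Beta$(r,t-r+1)$ density. For particles $x_{(1)}\ge\dots\ge x_{(t)}$, the *signed backup* is
$$S_t(x)=\sum_{r=1}^{2d-1}w_rx_{(r)}.$$
For example, with $d=2$ and $t\to\infty$ it becomes $(9x_{(1)}-6x_{(2)}+2x_{(3)})/5$.

### 3.3 Action Selection

Every group is examined coarsely. Smaller random samples of groups are examined at finer accuracies, and each sample corrects the next coarser estimate.

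**Algorithm 1: SPTS**

**EstimateQ**$(s,a,m)$, at height $h$:

1. If $m<1$, return $0$.
2. On each of $\lfloor m\rfloor$ visits, play $a$ and observe the reward and the successor $s'$.
3. If $h>1$, pass the visit to $s'$. Each successor runs EstimateV with budgets $1,2,4,\dots$ in succession. Unused visits of a call take arbitrary actions.
4. Return the mean reward plus $\gamma\sum_{s'}(T_{s'}/\lfloor m\rfloor)\widehat V(s')$. Here $T_{s'}$ counts the visits to $s'$, and $\widehat V(s')$ is the output of the last call at $s'$ that received its full budget. For $h=1$, take $\widehat V=0$.

**EstimateV**$(s,m)$, at height $h$:

1. Set $\sigma^2=1230KA_h/(dm)$, $\ \sigma_j=2^j\sigma$, $\ t_j=4\cdot3^j\lceil N/d\rceil$ and $L=\lceil\log_2d\rceil$.
2. For $0\le j<L$, draw a list $I_j$ of $t_j$ groups, uniformly with replacement.
3. Let $Y^j_i$ be a $\sigma_j$-particle of group $i$, computed once and only if needed. Return
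$$\widehat V=\max_{i\le N}Y_i^L+\sum_{j<L}\Big[S_{t_j}\big(Y^j_{I_j}\big)-S_{t_j}\big(Y^{j+1}_{I_j}\big)\Big]. \tag{2}$$

**Remark 1.** The output (2) can lie far outside the range of the particles, and it must not be clipped. Suppose one uniformly chosen action has value $1$ and the others have value $0$. A backup that evaluates $t$ actions exactly, and never exceeds the largest value seen, has bias at least $1-t/K$. Average, maximum and power mean backups all have this form.

## 4 Theoretical analysis

We first analyse a single decision node, then the whole tree, and finally the limits of all planners. Proofs are in the appendix.

### 4.1 A single decision node

**Lemma 1.** *For $t\ge4d$,*
$$\int_0^1p\,\kappa_t(p)\,dp\le\frac3{dt},\qquad\sum_r|w_r|\le9^d.$$

**Assumption 1.** *At the state $s$, for every action $a$ and every $\sigma>0$, a $\sigma$-query returns $\widehat Q$ with $\|\widehat Q-Q^\star(s,a)\|_2\le\sigma$.*

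**Theorem 1.** *Under Assumption 1, EstimateV$(s,m)$ uses at most $m$ visits. With $\sigma$ as in Algorithm 1,*
$$|\mathbb E\widehat V-V^\star(s)|\le476\,\sigma,\qquad\|\widehat V-V^\star(s)\|_2\le238\,d^2\,9^d\sigma.$$

The bias is what one would expect from only $K/d$ actions. The price is a variance exponential in $d$.

### 4.2 Monte-Carlo Tree Search

At a chance node, squared bias is multiplied by $B$ while variance is not. This allows $d$ of order $\ln B$.

**Theorem 2. (Upper bound)** *At every node of height $h$ and for every $m>0$, EstimateQ$(s,a,m)$ has mean squared error at most $A_h/m$. Consequently, for each of the three losses, there is a planner using $n$ trajectories with expected loss at most*
$$CR\sqrt{\frac{K\,(1+C\gamma^2\bar b)^{H-1}}n}.$$

### 4.3 A lower bound for all planners

**Theorem 3. (Lower bound)** *Let $\gamma=1$, $H\ge2$ and $B,K\ge C$. For each of the three losses, every $n\ge1$ and every planner, there is an MDP on which the expected loss is at least*
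$$c^H\min\Bigg\{1,\sqrt{\frac{B^{-C/\sqrt K}\,K\,b^{H-1}}n}\Bigg\}.$$
*This holds even when all transitions are known and uniform, and the only rewards are Bernoulli rewards at the last step.*

If $K\ge(\ln B)^3$, then $B^{-C/\sqrt K}$ is bounded below by an absolute constant. Since $R\le H\le2^H$, the two theorems give the following result.

**Corollary 1. (Minimax complexity)** *Let $\gamma=1$, $H\ge2$, $B\ge C$, $K\ge(\ln B)^3$ and $\varepsilon\le c^H$. For each of the three losses,*
$$c^H\,\frac K{\varepsilon^2}\Big(\frac{BK}{\ln B}\Big)^{H-1}\le n^\star(\varepsilon)\le C^H\,\frac K{\varepsilon^2}\Big(\frac{BK}{\ln B}\Big)^{H-1}.$$

For an infinite horizon, we truncate at the first $H$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$ and apply Theorem 2.

**Corollary 2. (Discounted planning)** *For fixed $\gamma<1$, $B$ and $K$, expected loss $\varepsilon$ is attainable with*
$$O\Big(\varepsilon^{-\ln(\gamma^{-2}+C\bar b)/\ln(1/\gamma)}\Big)$$
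*trajectories.*

**Remark 2.** The size of the truncated tree has exponent $\ln(BK)/\ln(1/\gamma)$. For large $B$ and $K$, Corollary 2 improves on it by a power of $1/\varepsilon$. When $\ln B\ge\sqrt K$, Theorems 2 and 3 place the effective branching factor between $cB\sqrt K$ and $CB\sqrt{K\ln K}$.

## 5 Conclusion

The worst-case cost of planning from trajectories is smaller than the size of the stochastic search tree. A chance node needs only an average over its successors, so the individual successors need not be solved. Signed particle backups use this freedom to save a factor of order $\ln B$ at every level, and no planner can save more, up to constants. This gives a precise sense in which distributional backups help in highly stochastic environments.

## A Outline

- Section B lists the notation.
- Section C proves the supporting lemmas.
- Sections D, E and F prove Theorems 1, 2 and 3.
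- Section G states the limitations.

## B Notations

| Notation | Description |
|---|---|
| $K,B,H$ | Number of actions, number of successors, horizon |
| $g,N$ | Size and number of action groups |
| $d$ | Order of the signed backup |
| $A_h$ | Mean squared error constant at height $h$ |
| $v_i$ | Largest $Q^\star(s,a)$ in group $i$ |
| $x_{(r)}$ | The $r$-th largest entry of a list $x$ |

## C Supporting Lemmas

**Proof of Lemma 1.** Use the inner product $\langle f_1,f_2\rangle=\int_0^1f_1f_2(1-p)^\nu dp$, and put $\pi_k=2k+\nu+1$. The polynomial $J_k$ is the Jacobi polynomial $P_k^{(0,\nu)}(1-2p)$. We use three standard facts (22, Chapter IV): $J_k(0)=1$; $\langle J_k,J_l\rangle=\mathbb 1(k=l)/\pi_k$; and the leading coefficient of $J_k$ is $(-1)^k\binom{2k+\nu}k$.

*The mean.* Let $e_k=\pi_kJ_k$. The matrix $\langle pe_k,e_l\rangle$ is symmetric and tridiagonal. For every polynomial $f$, expansion in the $J_l$ gives $\sum_l\langle f,e_l\rangle=f(0)$. Taking $f=pe_k$ shows that the rows sum to zero. Comparing leading coefficients gives
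$$-\langle pe_k,e_{k+1}\rangle=\frac{(k+1)(k+\nu+1)}{2k+\nu+2}\le k+1.$$
Write $P=\sum_kc_ke_k$ with $c_k=(d-k)_+$. Then
$$\langle pP,P\rangle\le\sum_k(k+1)(c_k-c_{k+1})^2=\frac{d(d+1)}2,$$
$$\langle P,P\rangle=\sum_kc_k^2\pi_k\ge(\nu+1)\frac{d(d+1)(2d+1)}6.$$
The ratio is at most $3/((\nu+1)(2d+1))$. This is at most $3/(dt)$, because $\nu+1\ge t/2$.

*The weights.* Define $\bar J_k$ and $\bar P$ by deleting the signs $(-1)^i$ in (1). In the basis $p^i(1-p)^{d-1-i}$, the coefficients of $\bar P$ dominate those of $P$ in absolute value. Hence $\sum_r|w_r|\le\|\bar P\|^2/\|P\|^2$. For $i\le k$, the Beta integral gives
$$\Big\|\binom{k+\nu}ip^i(1-p)^{k-i}\Big\|^2=\frac1{\pi_k}\binom{2i}i\prod_{l<i}\frac{(\nu+k-l)^2}{(\nu+2k-2l)(\nu+2k-2l-1)}\le\frac{4^i}{\pi_k}.$$
Thus $\|\bar J_k\|\le3^k/\sqrt{\pi_k}$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\bar P\|^2\le\Big(\sum_{k<d}c_k\sqrt{\pi_k}\,3^k\Big)^2\le9^d\|P\|^2.\qquad\square$$

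**Lemma 2.** *Let Assumption 1 hold at a state of height $h$.*

*(i) A $\sigma$-tournament on $g'$ actions uses at most $9g'A_h/\sigma^2$ visits. The difference between the best value in the list and the winner's value has $L_2$ norm at most $8\sigma$.*

*(ii) A $\sigma$-particle uses at most $10gA_h/\sigma^2$ visits. Let $Y_1,\dots,Y_N$ be $\sigma$-particles of the groups. For every fixed list $I$ of groups, with repetitions allowed, and every $r\le|I|$,*
$$\|(Y_I)_{(r)}-(v_I)_{(r)}\|_2\le17r\sigma.$$

*Proof.* (i) Round $i$ costs at most $g'(8/9)^iA_h/\sigma^2$. In that round, the best surviving value falls by at most the sum of the two absolute query errors in the match of a best survivor. This sum has $L_2$ norm at most $2(3/4)^i\sigma$. Summing over $i$ proves both claims.

(ii) The cost follows from (i). Let $E_i$ be the difference between $Y_i$ and the true value of the winner of group $i$. If $|E_i|>y\sigma$, then at least $g/2$ queries err by more than $y\sigma$. Given the winner, these errors are independent, and each such error has probability at most $y^{-2}$. Since $N\le2^g$,
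$$\mathbb P(|E_i|>y\sigma)\le(2/y)^g,\qquad\mathbb P\big(\max_i|E_i|>y\sigma\big)\le(4/y)^g.$$
Integrating with $g\ge4$ gives $\|E_i\|_2\le3\sigma$ and $\|\max_i|E_i|\|_2\le6\sigma$. With (i), this gives $\|Y_i-v_i\|_2\le11\sigma$.

Since $Y_i\le v_i+E_i$, we have $(Y_I)_{(r)}\le(v_I)_{(r)}+\max_i|E_i|$. In the other direction, $(v_I)_{(r)}-(Y_I)_{(r)}$ is at most the sum of $|Y_i-v_i|$ over the $r$ best entries of $v_I$. The norm is therefore at most $(6+11r)\sigma\le17r\sigma$. $\square$

## D Analysis of a single decision node

**Proof of Theorem 1.** We may regard the whole table $(Y_i^j)$ as drawn in advance, independently of the lists $I_j$. Since $d\le\sqrt N$, we have $4d\le t_0\le8N/d$. Also $d\sigma\le\sigma_L\le2d\sigma$.

*Cost.* By Lemma 2, the number of visits is at most
$$\frac{10gA_h}{\sigma^2}\Big(\frac N{d^2}+\frac54t_0\sum_{j\ge0}(3/4)^j\Big)\le\frac{410\,gNA_h}{d\sigma^2}\le m.$$

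*Bias.* Fix $y\in\mathbb R^N$. A uniformly chosen entry has the law of $y_{(\lceil NU\rceil)}$, with $U$ uniform on $(0,1]$. The $r$-th smallest of $t$ independent uniforms has density $\beta_{r,t}$. Therefore
$$\mathbb E\,S_{t_j}(y_{I_j})=\sum_{k=1}^N\omega_{jk}y_{(k)},\qquad\omega_{jk}=\int_{(k-1)/N}^{k/N}\kappa_{t_j}(p)\,dp.$$
The $\omega_{jk}$ are nonnegative and sum to one over $k$. By Lemma 1,
$$\sum_k(k-1)\omega_{jk}\le\frac{3N}{dt_j}\le3^{-j}.$$
Define $G_j(y)=\sum_{k\ge2}\omega_{jk}(y_{(1)}-y_{(k)})$, so that $\mathbb E\,S_{t_j}(y_{I_j})=y_{(1)}-G_j(y)$. In the expectation of (2) the maxima telescope:
$$\mathbb E\widehat V=\mathbb E\max_iY_i^0-\sum_{j<L}\mathbb E\big[G_j(Y^j)-G_j(Y^{j+1})\big].$$
By Lemma 2, the first term is within $17\sigma$ of $V^\star(s)=v_{(1)}$. The same lemma gives, for every $l$,
$$|\mathbb E\,G_j(Y^l)-G_j(v)|\le17\sigma_l\sum_{k\ge2}(k+1)\omega_{jk}\le51\cdot3^{-j}\sigma_l.$$
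Apply this with $l=j$ and $l=j+1$. The two terms $G_j(v)$ cancel, so the absolute bias is at most
$$17\sigma+153\sigma\sum_{j\ge0}(2/3)^j=476\sigma.$$

*Second moment.* Condition on $I_j$, and compare both terms in the $j$-th bracket of (2) with $S_{t_j}(v_{I_j})$. Only ranks below $2d$ occur. By Lemmas 1 and 2, the bracket has $L_2$ norm at most
$$9^d\cdot34d\,(\sigma_j+\sigma_{j+1})=102\,d\,9^d\sigma_j.$$
Since $\sum_{j<L}\sigma_j\le\sigma_L\le2d\sigma$,
$$\|\widehat V-V^\star(s)\|_2\le(17+102\,d\,9^d)\sigma_L\le238\,d^2\,9^d\sigma.\qquad\square$$

## E Convergence of SPTS in Monte-Carlo Tree Search

**Proof of Theorem 2.** We prove the first claim by induction on the height. For $m<1$, the squared error is at most $R^2\le A_h/m$. For $m\ge1$, put $m'=\lfloor m\rfloor\ge m/2$. At height one the output is a sample mean, so the claim holds.

Suppose it holds at height $h$. Then Assumption 1 holds at that height. By Theorem 1, a call to EstimateV with budget $u$ has squared bias at most $\alpha_1/u$ and variance at most $\alpha_2/u$, where
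$$\alpha_1=476^2\cdot1230\,\frac{KA_h}d,\qquad\alpha_2=238^2\cdot81B\cdot1230\,\frac{KA_h}d.$$
Here we used $d^481^d\le81B$. This is clear for $d=1$. For $d\ge2$ it follows from $d^481^d\le405^d\le e^{7d}\le B$.

At height $h+1$, write
$$\widehat Q-Q^\star=\Big[\frac1{m'}\sum_{i\le m'}\big(r_i+\gamma V^\star(s_i')\big)-Q^\star\Big]+\gamma\sum_{s'}\frac{T_{s'}}{m'}\big(\widehat V(s')-V^\star(s')\big).$$
The bracket has second moment at most $R^2/m'$.

Condition on all the pairs $(r_i,s'_i)$. By the Markov property, the outputs at distinct successors are independent. Each comes from a call with a fixed budget of at least $T_{s'}/4$. The last sum therefore has conditional variance at most $4\alpha_2/m'$. Its conditional mean is at most
$$\frac{2\sqrt{\alpha_1}}{m'}\sum_{s'}\sqrt{T_{s'}}\le2\sqrt{\frac{B\alpha_1}{m'}}$$
in absolute value. Hence
$$\mathbb E(\widehat Q-Q^\star)^2\le\frac{4R^2+16\gamma^2(B\alpha_1+\alpha_2)}m\le\frac{A_{h+1}}m,$$
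for example with $C_0=10^{11}$. This completes the induction.

*Value.* Return the largest $\sigma$-particle over all groups at the root, with $\sigma^2=30KA_H/n$. By Lemma 2, this uses at most $n$ trajectories and has $L_2$ error at most $17\sigma$.

*Policy and action.* Define a policy routine with integer budget $m\ge1$ at height $h$. If $m=1$, it returns any policy. Otherwise, it pads the action list to a power of two and runs a $\sigma$-tournament with $\sigma^2=36KA_h/m$. This costs at most $m/2$ visits. The routine fixes the winner and plays it on $m''=\lfloor m/2\rfloor\ge m/4$ further visits. Each successor runs the policy routine with doubling budgets and keeps its last complete output. An unvisited successor receives any policy.

We claim that the expected policy loss is at most $\sqrt{D_h/m}$, where $D_0=0$ and
$$\sqrt{D_h}=48\sqrt{KA_h}+6\gamma\sqrt{BD_{h-1}}.$$
For $m=1$ this follows from $D_h\ge R^2$. Otherwise, the tournament loses at most $8\sigma=48\sqrt{KA_h/m}$ in expectation. By induction, a successor visited $T\ge0$ times has expected loss at most $\sqrt{8D_{h-1}/(T+1)}$. If its probability is $p$, then $\mathbb E[1/(T+1)]\le1/(m''p)$. By Jensen's inequality and $\sum\sqrt p\le\sqrt B$, the successors contribute at most $\gamma\sqrt{32BD_{h-1}/m}$. This proves the claim.

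We have $A_h/A_{h-1}\ge144\gamma^2B$, so the recursion gives $\sqrt{D_H}\le96\sqrt{KA_H}$. The simple regret of the policy's first action is at most the policy loss. Finally, $BK/d\le C\bar b$ gives the stated bound. $\square$

## F Proof of the lower bound

We build random subtrees that carry a hidden label in $\{0,1\}$. The label controls the value of the subtree, but a planner needs many visits to learn it.

Throughout, $B$ and $K$ exceed a large absolute constant. Put
$$M=\lfloor K/2\rfloor,\qquad D=\min\big\{\lceil3\log_2B\rceil,\lfloor\sqrt M/2\rfloor\big\},\qquad t=\max\big\{D,\lfloor M/(22D)\rfloor\big\}.$$
Then $t\ge\max\{D,M/(44D)\}$. In particular, $t\ge\sqrt{M/44}\ge12$ and $Bt\ge cb$. We repeatedly use the bound $\mathbb P(X\ge x)\le(e\,\mathbb EX/x)^x$ for binomial $X$.

### F.1 Label vectors

**Lemma 3.** *There are jointly distributed vectors $z^0,z^1\in\{0,1\}^M$, each with an exchangeable law, such that:*

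*(i) $z^1\ne0$ always, and $\mathbb P(z^0=0)\ge1/2$;*

*(ii) their first $t$ coordinates agree with probability at least $1-B^{-3}$.*

*Proof.* Take the nodes $x_0=1$ and $x_i=4i^2$ for $1\le i\le D$. Lagrange interpolation gives $f(0)=\sum_i\lambda_if(x_i)$ whenever $\deg f\le D$. Here $\lambda_0>0$, and for $i\ge1$,
$$|\lambda_i|=\frac1{4i^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{4i^2-1}.$$
These bounds sum to at most one. So the measures $\delta_0+\sum_i\lambda_i^-\delta_{x_i}$ and $\sum_i\lambda_i^+\delta_{x_i}$ have equal mass, at most two, and equal moments up to order $D$. Normalize them to probability laws $\mu_0$ and $\mu_1$.

Choose a uniform set of $4D^2\le M$ *active* coordinates, common to both vectors. To form $z^\ell$, draw $W\sim\mu_\ell$ and place $W$ ones uniformly among the active coordinates. This gives exchangeability and (i).

The probability that $k\le D$ given active coordinates all equal one is the expectation of a polynomial of degree $k$ in $W$. So any $D$ active coordinates have the same joint law under both labels. Whenever at most $D$ of the first $t$ coordinates are active, we couple the vectors to agree on the first $t$ coordinates.

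If $t=D$, this always applies. If $t>D$, then $t\le M/(22D)$, which forces $D<\lfloor\sqrt M/2\rfloor$ and hence $D=\lceil3\log_2B\rceil$. The coupling then fails with probability at most
$$\binom t{D+1}\Big(\frac{4D^2}M\Big)^{D+1}\le\Big(\frac{4etD}M\Big)^{D+1}\le2^{-D}\le B^{-3}.\qquad\square$$

### F.2 The random tree

Fix $\Delta\in(0,1/2]$. Every action above the last level leads uniformly to $B$ new states. State names are fixed in advance, so only rewards carry information. A *null* subtree has zero reward everywhere.

Each state has $M$ *slots*. A slot is a pair of actions at height one, and a single action at greater heights. All remaining actions are null. We define labelled slots and states recursively.

- **Slot of height one.** With label $0$, both actions have Bernoulli$(1/2)$ rewards. With label $1$, their means are $1/2+\Delta$ and $1/2-\Delta$, in uniformly random order.
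- **State with label $\ell$.** Draw $z^\ell$. Then draw its $M$ slots independently, with labels $z^\ell_1,\dots,z^\ell_M$.
- **Slot of height $h+1$ with label $\ell$.** Draw $B$ independent states of height $h$ with label $\ell$. If $\ell=0$ and fewer than $B/4$ of them have the zero label vector, replace the slot by a null subtree.

By Hoeffding's inequality, the replacement has probability at most $e^{-B/8}$.

No value exceeds $1/2+\Delta$. By induction and Lemma 3(i), the following holds for every realization:
$$\text{a slot of height }h\text{ has value }\begin{cases}\text{exactly }\tfrac12+\Delta&\text{with label }1,\\[2pt]\text{at most }\tfrac12+\Delta-4^{1-h}\Delta&\text{with label }0.\end{cases} \tag{3}$$
At height one, the value of a slot means that of its better action.

### F.3 Hiding the labels

A *simulator* of a labelled subtree answers visits using a random seed independent of the label. At some point it may read the label, and we then call it *open*. For each label and each planner, its replies must have the same law as those of the random subtree.

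The subtree is *$(u,\delta)$-hidden* if it has a simulator and a *leak event* such that:

- the leak event depends only on the seed and has probability at most $\delta$;
- outside that event, the simulator stays closed during the first $u$ visits, whatever actions are played.

**Lemma 4.** *A slot of height one has a simulator that, while closed, opens at each visit on an independent coin of probability $\theta=4\Delta^2$.*

*Proof.* Code the rewards as signs $\xi_i\in\{-1,1\}$, reversing the sign for the second action. Under label $0$, these are fair and independent. Under label $1$, the density of the first $k$ signs with respect to fair signs is
$$\Lambda_k=\tfrac12\prod_{i\le k}(1+2\Delta\xi_i)+\tfrac12\prod_{i\le k}(1-2\Delta\xi_i)\ge(1-\theta)^{k/2}\ge(1-\theta)^k,$$
by the inequality of arithmetic and geometric means. Put $\rho_k=\Lambda_k-(1-\theta)^k\ge0$.

At each visit the simulator first tosses its coin. If it is still closed, or if its label is $0$, it returns a fair sign. Otherwise, it draws $\xi_k$ with probability proportional to $\rho_k$, given the earlier signs.

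Consider label $1$, and suppose that the first $k-1$ signs have density $\Lambda_{k-1}$. Their density jointly with being open for reply $k$ is $\Lambda_{k-1}-(1-\theta)^k$. This equals the average of $\rho_k$ over $\xi_k$. After the reply, the open part therefore has density $\rho_k$, and the closed part has density $(1-\theta)^k$. They sum to $\Lambda_k$, as required. $\square$

**Lemma 5.** *For $h\ge2$, a slot of height $h$ is $(u_h,1/B)$-hidden for an integer*
$$u_h\ge B^{-3/t}\,(Bt/36)^{h-1}\,\Delta^{-2}.$$

*Proof.* *Simulating a state.* The seed contains the pair $(z^0,z^1)$ of Lemma 3 and independent seeds for the $M$ slots. Under label $\ell$, the $i$-th slot to open receives the label $z_i^\ell$. If $i\le t$ and the two vectors agree on their first $t$ coordinates, this is done without reading $\ell$.

Assigning labels in order of opening gives the correct law. To see this, fix the slot seeds and the planner's randomness. The next slot to open is then determined by the labels already read. Reading an exchangeable vector in such an order preserves its law. It also preserves the event that the vector is zero.

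*Simulating a slot.* The seed contains $B$ independent state seeds and the sequence of uniformly drawn successors. The replacement event is determined by the vectors $z^0$ in the state seeds. On that event, the simulator opens at once, and plays a null subtree if its label is $0$. Otherwise, it opens when one of its states does.

*Height two.* Attach the coins of Lemma 4 to the successive visits of the height-two slot, which leaves their law unchanged. Set
$$u_2=\big\lfloor B^{1-3/t}\,t/(e\theta)\big\rfloor.$$
Among the first $u_2$ visits, the number that reach a given state and show heads is Binomial$(u_2,\theta/B)$. It exceeds $t$ with probability at most $B^{-3}$.

Declare a leak if this happens at some state, if some state's vectors disagree on their first $t$ coordinates, or if the replacement event occurs. The total probability is at most $2B^{-2}+e^{-B/8}\le1/B$. Without a leak, at most $t$ slots open in each state, so no state opens. The integer $u_2$ satisfies the claimed bound, and $u_2\ge3\log_2B$.

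*Induction.* Consider a state of height $h\ge2$. Its slots leak independently, each with probability at most $1/B$. At least $t/2$ of them leak with probability at most
$$\Big(\frac{2eM}{Bt}\Big)^{t/2}\le\Big(\frac{88eD}B\Big)^{t/2}\le B^{-t/4}\le B^{-3}.$$
A slot that does not leak needs more than $u_h$ visits to open. So at most $t/2$ such slots open within $u=\lfloor t/2\rfloor u_h$ visits to the state. Together with Lemma 3(ii), this shows that the state is $(u,2B^{-3})$-hidden.

Set $u_{h+1}=\lfloor Bu/6\rfloor\ge Btu_h/36$. Among the first $u_{h+1}$ visits to a slot of height $h+1$, a given state receives more than $u$ with probability at most $(e/6)^u\le B^{-3}$.

Declare a leak if this happens at some state, if some state leaks, or if the replacement event occurs. These events depend only on the seed. Their total probability is at most $3B^{-2}+e^{-B/8}\le1/B$, and outside them the slot stays closed for $u_{h+1}$ visits. $\square$

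### F.4 The root

**Proof of Theorem 3.** Choose
$$\Delta^2=\min\Big\{\frac14,\ \frac{M\,B^{-3/t}(Bt/36)^{H-1}}{8n}\Big\}.$$
By Lemma 5, $n\le Mu_H/8$. Put $\Gamma=4^{1-H}\Delta$.

We compare two random MDPs. In the first, all $M$ root slots have label $0$. In the second, a uniformly chosen slot $i^\star$ has label $1$ and the others have label $0$. Run the planner against the simulators of both, with the same seeds and the same internal randomness.

Let $O$ be the set of root slots that open in the first run. It is independent of $i^\star$, and
$$\mathbb E|O|\le\frac MB+\frac n{u_H}\le\frac MB+\frac M8.$$
The two runs coincide unless $i^\star\in O$.

*Action and policy.* In the second run, the planner recommends $i^\star$ with probability at most $(\mathbb E|O|+1)/M\le1/4$. By (3), its expected simple regret is at least $3\Gamma/4$. The same bound holds for the policy loss.

*Value.* The laws of the two transcripts are within total variation distance $1/4$. Consider the test that selects the second model when $\widehat V\ge\frac12+\Delta-\Gamma/2$. It errs with probability at least $3/8$ under one of the two models. By (3), an error of the test implies $|\widehat V-V^\star(s_0)|\ge\Gamma/2$. So the expected value loss is at least $3\Gamma/16$ under that model.

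In each case, some fixed MDP in the support of the model attains the bound. Substituting $Bt\ge cb$, $t\ge c\sqrt K$ and $M\ge K/3$ into $\Gamma$ proves the theorem. $\square$

## G Limitations

**Constants.** The constants are large and not optimized. With these values, the upper bound falls below the tree size only at impractically large $B$ and $K$. The results identify the order of the minimax complexity, and we report no experiments.

**Tightness.** Corollary 1 is sharp up to an absolute constant per level, for $\varepsilon\le c^H$. When $K<(\ln B)^3$, the bounds can also differ by $\sqrt{\ln K}$ per level and by a single factor $B^{C/\sqrt K}$. We do not prove that the discounted exponent in Corollary 2 is optimal.

**Scope.** SPTS uses a known bound on $B$ and does not exploit action gaps. The upper bounds concern SPTS. The lower bound applies to every planner that samples from the root, including CATS and PATS.
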